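\documentclass[10pt,letterpaper,twocolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\expect}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Jopt}{\overline{J}_{opt}}
\DeclareMathOperator{\rms}{rms}

\title{Why is quantization approximately optimal in Witsenhausen's counterexample with bounded noise?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a simpler proof of a theorem of Grover and Sahai: in the vector Witsenhausen counterexample with bounded noise, the best of a scalar quantizer and two linear strategies is within a constant factor of the optimal cost. The lower bound comes from observing that each controller acts as a shear, so that no strategy can change volumes. Jensen's inequality then does the work of the channel-capacity and rate-distortion arguments. The Cauchy--Schwarz inequality compares the upper and lower bounds, with no division into cases.

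The constants also improve. For a Gaussian initial state and iid unit-variance noise in $(-a,a)$ with finite differential entropy $h(Z)$, the factor falls from $200a^2/2^{2h(Z)}$ to $116a^2/2^{2h(Z)}$, and from $50$ to $17$ for uniform noise. For an adversarial initial state and adversarial bounded noise, it falls from $2\pi e$ to $\pi e$. These factors hold for every vector length.
\end{abstract}

\section{Introduction}
In 2010, Grover and Sahai~\cite{Toy} showed that the lessons of Witsenhausen's counterexample~\cite{Witsenhausen} survive when the Gaussian observation noise is replaced by bounded noise. Their main result~\cite[Theorem 3]{Toy} is that quantization, backed by two linear strategies, comes within a constant factor of an explicit lower bound on the cost. The factor depends only on the noise. They prove a worst-case counterpart~\cite[Theorem 4]{Toy}, and show that linear strategies alone admit no such guarantee. The goal of this paper is to reach the same conclusions with less machinery.

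What does the known proof need? Its lower bound views the plant as a communication channel, as Bansal and Ba\c{s}ar~\cite{BansalBasar} did for a related problem. The mutual information across this channel is reduced to a single-letter expression using a time-sharing variable, and is then bounded. The converse to source-channel coding and the Gaussian distortion-rate function turn this into a bound on the error in estimating the initial state. Finally, the upper and lower bounds are compared in four cases, split by the variance of the state and by numerical thresholds on the optimizing input power.

This plan comes from the Gaussian problem~\cite{AIS}. It is also used for finite vector lengths~\cite{Finite} and in the presence of an external channel~\cite{Explicit}. Later work on the Gaussian problem obtains tighter bounds by longer arguments. Grover, Wagner and Sahai~\cite{Triple} track the correlation between the state and the input, and Quartz et al.~\cite{Quartz} determine the scalar optimum at the benchmark parameters to within $0.01\%$ with computer assistance. We are not aware of an earlier simplification of the bounded-noise proof.

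Two observations shorten that proof. The first is that \textit{the controllers cannot change volumes}. Start with the pair (initial state, noise). Adding a function of the first entry to the second produces (initial state, observation). Subtracting a function of the second entry from the first produces (estimation error, observation). Both steps are shears, however irregular the control laws are. The error and the observation therefore cannot both be small, and Jensen's inequality quantifies this in all dimensions at once.

The second observation is that the three strategies need not be assigned to separate regimes. With input weight $k^2$ and state variance $\sigma_0^2$, their costs are at most $k^2a^2$, $k^2\sigma_0^2$ and $\sigma_0^2/(\sigma_0^2+1)$. If the factor $a^2$ is dropped, the reciprocals of these three numbers add up to the reciprocal of
\begin{equation}
\label{eq:G}
G:=\frac{k^2}{k^2+1}\cdot\frac{\sigma_0^2}{\sigma_0^2+1}.
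\end{equation}
The same $G$ appears when the Cauchy--Schwarz inequality is applied to the lower bound. So both bounds can be compared with $G$, and no cases arise.

Several ingredients are borrowed. Quantization strategies go back to Witsenhausen~\cite{Witsenhausen} and to Mitter and Sahai~\cite{MitterSahai}, who showed that they can beat linear strategies by an unbounded factor. The choice of three strategies, the triangle-inequality step in Theorem~\ref{thm:lower}, and the use of averages to bound worst-case costs are from~\cite{AIS,Toy}. The inequality in Lemma~\ref{lem:shear} is a form of the classical converse for sending a Gaussian source through additive noise~\cite{Goblick,CoverThomas}, and its proof here has well-known relatives\footnote{In the language of entropy, the proof reads $h(\vc{X}_0)+h(\vc{Z})=h(\vc{W},\vc{Y}_2)$, followed by the usual Jensen argument that Gaussians maximize entropy. The second shear is the translation step in the Shannon lower bound~\cite{CoverThomas}. Conservation of entropy also underlies information-theoretic versions of Bode's integral~\cite{ZangIglesias,MartinsDahleh}, and alternating shears are the volume-preserving ``coupling layers'' of~\cite{NICE}.}. What we contribute is the direct route to the lower bound and the comparison through $G$. No theorem of information theory is assumed.

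Sections~\ref{sec:upper} to~\ref{sec:ratio} contain the whole proof of the main result. Section~\ref{sec:linear} treats linear strategies, and Section~\ref{sec:adv} deduces the worst-case result. Theorems 1--4 are numbered to match those of~\cite{Toy}, and each implies its counterpart there.

\section{Notation and problem statement}
Bold symbols are vectors in $\mathbb{R}^m$, in upper case when random, and $\|\cdot\|$ is the Euclidean norm. We write $t^+=\max\{t,0\}$ and
\[
\rms(\vc{V}):=\sqrt{\tfrac1m\expect{\|\vc{V}\|^2}}.
\]
This is an $L^2$ norm, so it obeys the triangle inequality.

A strategy $\gamma=(\gamma_1,\gamma_2)$ is a pair of Borel maps from $\mathbb{R}^m$ to $\mathbb{R}^m$. Given an initial state $\vc{x}_0$ and noise $\vc{z}$, the system runs as follows:
\begin{align*}
\vc{u}_1&=\gamma_1(\vc{x}_0), & \vc{x}_1&=\vc{x}_0+\vc{u}_1, & \vc{y}_2&=\vc{x}_1+\vc{z},\\
\vc{u}_2&=\gamma_2(\vc{y}_2), & \vc{x}_2&=\vc{x}_1-\vc{u}_2.
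\end{align*}
For a weight $k>0$, the cost incurred is
\[
J^{(\gamma)}(\vc{x}_0,\vc{z})=\tfrac1m\left(k^2\|\vc{u}_1\|^2+\|\vc{x}_2\|^2\right).
\]
We call $\gamma$ \textit{linear} if both maps are affine.

\subsection{The Bayesian formulation}
\label{sec:bayes}
Here $\vc{X}_0\sim\mathcal{N}(0,\sigma_0^2\mathbb{I})$ with $\sigma_0>0$. The noise $\vc{Z}$ is independent of $\vc{X}_0$. Its entries are iid copies of a variable $Z$ that takes values in $(-a,a)$ and has variance $1$ and finite differential entropy $h(Z)$, in bits. The variance forces $a\geq1$. The optimal cost $\Jopt$ is the infimum over $\gamma$ of
\[
\overline{J}^{(\gamma)}=k^2\rms(\vc{U}_1)^2+\rms(\vc{X}_2)^2.
\]

The second controller can subtract the mean of the noise from its observation. We therefore take $\expect{Z}=0$, and of the support we retain only that it lies in a known open interval of length $2a$. We use the abbreviations
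\[
N:=\frac{2^{2h(Z)}}{2\pi e},\qquad b:=\sqrt{\sigma_0^2+1},\qquad s:=\frac{\sigma_0}{b}.
\]

\subsection{The frequentist formulation}
\label{sec:freq}
Here an adversary chooses the initial state freely, and the noise subject to an amplitude bound. With the normalization of~\cite{Toy}, the optimal cost is
\[
J_{opt,freq}=\inf_\gamma\ \sup_{\vc{x}_0,\ \|\vc{z}\|_\infty<\sqrt3}J^{(\gamma)}(\vc{x}_0,\vc{z}).
\]

\section{Random state and noise}

\subsection{An upper bound from three strategies}
\label{sec:upper}
\begin{theorem}
\label{thm:upper}
For the problem of Section~\ref{sec:bayes}, with $G$ as in~\eqref{eq:G},
\[
\Jopt\leq\min\{k^2a^2,\ k^2\sigma_0^2,\ s^2\}\leq(a^2+2)G.
\]
\end{theorem}
\begin{IEEEproof}
In the \textit{quantization} strategy, the first controller moves each entry of the state to a nearest multiple of $2a$. An open interval of length $2a$ contains at most one such multiple, so the second controller recovers $\vc{x}_1$ and sets $\vc{u}_2=\vc{x}_1$. The cost is at most $k^2a^2$. The \textit{zero-forcing} strategy $\vc{u}_1=-\vc{x}_0$, $\vc{u}_2=0$ costs $k^2\sigma_0^2$. The \textit{zero-input} strategy $\vc{u}_1=0$, $\vc{u}_2=s^2\vc{y}_2$ costs $(1-s^2)^2\sigma_0^2+s^4=s^2$.

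For the second inequality, multiply the identity
\begin{equation}
\label{eq:harmonic}
\frac1G=\frac{1}{k^2}+\frac{1}{k^2\sigma_0^2}+\frac{1}{s^2}
\end{equation}
by the minimum. The three terms on the right become at most $a^2$, $1$ and $1$.
\end{IEEEproof}

\subsection{A lower bound from two shears}
\label{sec:lower}
\begin{theorem}
\label{thm:lower}
For the problem of Section~\ref{sec:bayes},
\[
\Jopt\geq L:=\inf_{P\geq0}\ k^2P+\left(\big(\sqrt{\kappa(P)}-\sqrt P\big)^+\right)^2,
\]
where
\[
\kappa(P):=\frac{\sigma_0^2N}{(\sigma_0+\sqrt P)^2+1}.
\]
\end{theorem}

The proof rests on the following lemma, in which $\vc{W}:=\vc{X}_0-\vc{U}_2$.
\begin{lemma}
\label{lem:shear}
For every strategy under which the two factors on the left are finite,
\[
\rms(\vc{W})\,\rms(\vc{Y}_2)\geq\sigma_0\sqrt N.
\]
\end{lemma}
\begin{IEEEproof}
We have $(\vc{W},\vc{Y}_2)=T(\vc{X}_0,\vc{Z})$, where $T$ applies, in order, the two maps
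\begin{align*}
(\vc{x},\vc{z})&\mapsto(\vc{x},\ \vc{z}+\vc{x}+\gamma_1(\vc{x})),\\
(\vc{x},\vc{y})&\mapsto(\vc{x}-\gamma_2(\vc{y}),\ \vc{y}).
\end{align*}
Each map fixes one vector and translates the other. Integrating first over the translated vector (Tonelli's theorem) shows that
\begin{equation}
\label{eq:volume}
\int_{\mathbb{R}^{2m}}g\circ T=\int_{\mathbb{R}^{2m}}g\quad\text{for every Borel }g\geq0.
\end{equation}
Fix $\alpha>\rms(\vc{W})$ and $\beta>\rms(\vc{Y}_2)$, and take $g$ to be the Gaussian density
\[
g(\vc{w},\vc{y})=(2\pi\alpha\beta)^{-m}\exp\left(-\frac{\|\vc{w}\|^2}{2\alpha^2}-\frac{\|\vc{y}\|^2}{2\beta^2}\right).
\]
Let $f$ be the density of $(\vc{X}_0,\vc{Z})$. By Jensen's inequality and~\eqref{eq:volume},
\[
\expect{\ln\frac{g(\vc{W},\vc{Y}_2)}{f(\vc{X}_0,\vc{Z})}}\leq\ln\int_{\{f>0\}}g\circ T\leq0.
\]
Both logarithms below are integrable, and the definitions of $g$ and $N$ give
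\begin{align*}
\expect{\ln g(\vc{W},\vc{Y}_2)}&\geq-m\ln(2\pi e\,\alpha\beta),\\
\expect{\ln f(\vc{X}_0,\vc{Z})}&=-\tfrac m2\ln(2\pi e\sigma_0^2)-\tfrac m2\ln(2\pi eN).
\end{align*}
Hence $\alpha\beta\geq\sigma_0\sqrt N$. Now let $\alpha\downarrow\rms(\vc{W})$ and $\beta\downarrow\rms(\vc{Y}_2)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Take a strategy of finite cost, and let $P=\rms(\vc{U}_1)^2$. Since $\vc{W}=\vc{X}_2-\vc{U}_1$, and since the centered noise is independent of $\vc{X}_1=\vc{X}_0+\vc{U}_1$,
\begin{align*}
\rms(\vc{W})&\leq\rms(\vc{X}_2)+\sqrt P,\\
\rms(\vc{Y}_2)^2&=\rms(\vc{X}_1)^2+1\leq(\sigma_0+\sqrt P)^2+1.
\end{align*}
Lemma~\ref{lem:shear} now gives $\rms(\vc{X}_2)\geq\sqrt{\kappa(P)}-\sqrt P$, so the cost is at least $L$.
\end{IEEEproof}

The zero-input strategy has $\rms(\vc{W})\rms(\vc{Y}_2)=sb=\sigma_0$. The lemma therefore also yields the familiar fact that $N\leq1$.

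\subsection{Approximate optimality of the three strategies}
\label{sec:ratio}
\begin{theorem}
\label{thm:main}
For the problem of Section~\ref{sec:bayes}, and for all $m$, $k$ and $\sigma_0$,
\[
L\leq\Jopt\leq\mu L,\qquad\mu:=\frac{9(a^2+2)}{4N}\leq\frac{116\,a^2}{2^{2h(Z)}}.
\]
The best of quantization, zero-forcing and zero-input costs at most $\mu L$. For $Z$ uniform on $(-\sqrt3,\sqrt3)$, we have $\mu=15\pi e/8<17$.
\end{theorem}
\begin{IEEEproof}
Let $\epsilon:=s/b=\sigma_0/(\sigma_0^2+1)\leq\frac12$. Fix any $P\geq0$, and put $p=\sqrt P$ and $d=(\sqrt{\kappa(P)}-p)^+$. Then
\[
p+d\geq\sqrt{\kappa(P)}\overset{(a)}{\geq}\frac{s\sqrt N}{1+p/b}\overset{(b)}{\geq}s\sqrt N-\epsilon p,
\]
where $(a)$ uses $(\sigma_0+p)^2+1\leq(b+p)^2$, and $(b)$ uses $1/(1+t)\geq1-t$ and $N\leq1$. Thus $p+d\geq s\sqrt N/(1+\epsilon)$. By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:cs}
k^2p^2+d^2\geq\frac{k^2}{k^2+1}(p+d)^2.
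\end{equation}
Taking the infimum over $P$,
\begin{equation}
\label{eq:closed}
L\geq\frac{NG}{(1+\epsilon)^2}\geq\frac49NG.
\end{equation}
With Theorems~\ref{thm:upper} and~\ref{thm:lower}, this gives
\[
L\leq\Jopt\leq(a^2+2)G\leq\mu L.
\]
The bound on $\mu$ follows from $a^2+2\leq3a^2$ and $27\pi e/2<116$. For uniform noise, $a^2=3$ and $2^{2h(Z)}=12$.
\end{IEEEproof}

\textit{Remark:} As in~\cite{Toy}, the factor is uniform only once the noise distribution is fixed. Boundedness of the noise is needed only for the quantizer, so Theorem~\ref{thm:lower} and~\eqref{eq:closed} hold for Gaussian noise too.

\subsection{The unbounded gap between linear strategies and quantization}
\label{sec:linear}
Linear strategies lose the term $1/k^2$ that quantization contributes to~\eqref{eq:harmonic}. We verify this for arbitrary matrix gains.
\begin{lemma}
\label{lem:linear}
For the problem of Section~\ref{sec:bayes}, every linear strategy satisfies
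\[
\overline{J}^{(\gamma)}\geq G_{lin}:=\left(\frac{1}{k^2\sigma_0^2}+\frac{1}{\sigma_0^2}+1\right)^{-1}.
\]
\end{lemma}
\begin{IEEEproof}
Up to additive constants, $\vc{U}_1=A\vc{X}_0$, $\vc{U}_2=B\vc{Y}_2$ and $\vc{X}_2=C\vc{X}_0-B\vc{Z}$, where $C=(\mathbb{I}-B)(\mathbb{I}+A)$. The singular value decomposition provides orthonormal bases $(\vc{v}_i)$ and $(\vc{w}_i)$ with $(\mathbb{I}+A)\vc{v}_i=\lambda_i\vc{w}_i$ and $\lambda_i\geq0$. Put $\alpha_i=\|A\vc{v}_i\|$, $\beta_i=\|B\vc{w}_i\|$ and $\delta_i=\|C\vc{v}_i\|$. Second moments are at least variances, so
\[
\overline{J}^{(\gamma)}\geq\frac1m\sum_{i=1}^m\left(k^2\sigma_0^2\alpha_i^2+\sigma_0^2\delta_i^2+\beta_i^2\right).
\]
By the triangle inequality,
\begin{align*}
\delta_i&=\|\vc{v}_i+A\vc{v}_i\|\,\|\vc{w}_i-B\vc{w}_i\|\\
&\geq(1-\alpha_i)^+(1-\beta_i)^+\geq1-\alpha_i-\beta_i.
\end{align*}
So $\alpha_i+\delta_i+\beta_i\geq1$, and by Cauchy--Schwarz each summand is at least $G_{lin}$.
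\end{IEEEproof}

The ratio of the best linear cost to the quantization cost is therefore at least
\[
\frac{G_{lin}}{k^2a^2}=\frac{1}{a^2\left(k^2+(k^2+1)/\sigma_0^2\right)},
\]
which tends to infinity as $k\to0$ and $\sigma_0\to\infty$.

\section{Adversarial state and noise}
\label{sec:adv}
\begin{theorem}
For the problem of Section~\ref{sec:freq}, and for all $m$ and $k$,
\[
L_\infty\leq J_{opt,freq}\leq\pi e\,L_\infty,
\]
where
\[
L_\infty:=\inf_{P\geq0}\ k^2P+\left(\left(\sqrt{\tfrac{6}{\pi e}}-\sqrt P\right)^+\right)^2.
\]
The better of quantization and a linear strategy costs at most $\pi eL_\infty$. Every linear strategy costs at least $1/(3k^2)$ times as much as quantization, a ratio that diverges as $k\to0$.
\end{theorem}
\begin{IEEEproof}
Let $N=6/(\pi e)$, its value for noise uniform on $(-\sqrt3,\sqrt3)$. By~\eqref{eq:cs}, the expression defining $L_\infty$ is at least $Nk^2/(k^2+1)$, with equality at $\sqrt P=\sqrt N/(k^2+1)$. Thus
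\[
L_\infty=\frac{6}{\pi e}\cdot\frac{k^2}{k^2+1}.
\]

\textit{Upper bound:} On every realization, quantization with $a=\sqrt3$ costs at most $3k^2$, and the strategy $\vc{u}_1=0$, $\vc{u}_2=\vc{y}_2$ costs at most $3$. Moreover,
\[
3\min\{k^2,1\}\leq\frac{6k^2}{k^2+1}=\pi eL_\infty.
\]

\textit{Lower bound:} A supremum is at least an average. Averaging over uniform noise and $\vc{X}_0\sim\mathcal{N}(0,\sigma_0^2\mathbb{I})$, Theorem~\ref{thm:lower} and~\eqref{eq:closed} give $J_{opt,freq}\geq NG/(1+\epsilon)^2$ for every $\sigma_0$. The right side tends to $L_\infty$ as $\sigma_0\to\infty$.

\textit{Linear strategies:} By the same averaging and Lemma~\ref{lem:linear}, a linear strategy has worst-case cost at least $\lim_{\sigma_0\to\infty}G_{lin}=1$, against at most $3k^2$ for quantization.
\end{IEEEproof}

\end{document}
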